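# Learning Joint Station Forecasts Online: Dimension-Free Regret for Spherical Kernel Scores but Not for the Energy Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Weather forecasts are corrected station by station, but many decisions depend on their joint law. With $D$ stations and $d$ bounded parameters at each, standard expert advice bounds the regret in a joint score by $O(dD\ln T)$. We determine when the factor $D$ can be removed. We consider Lipschitz station-wise corrections of bounded variables, and kernel scores that apply a nonlinear Bernstein function of finite slope to an average of station discrepancies. Logarithmic regret uniformly in $D$ is possible *if and only if* the Hilbert embedding of the discrepancy lies on a sphere. The squared radius of that sphere gives the coefficient of $d\ln T$ up to constants. For the Laplace kernel score, which is strictly proper for joint laws, the regret is $\Theta(d\ln T)$. For the energy and Gaussian kernel scores it is $\Theta(dD\ln T)$. These rates hold for $T\ge(2dD)^4$. The results are information-theoretic, and we do not give an algorithm that runs in time polynomial in $D$.

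## 1 Introduction & Context

Flood control, grid balancing and heat warnings depend on what happens at many sites at once. Post-processing usually works one site at a time. It fits a correction at each station and then restores dependence with a copula (Schefzik et al., 2013). Its online theory is also mostly marginal. V'yugin & Trunov (2019) compete with the best expert in the Continuous Ranked Probability Score (CRPS). Anonymous (2026) compete with the best mixture of $N$ experts, with regret $\frac{N-1}{2}\ln T+C$ on a unit range; see also Dhanuka et al. (2026). They run on networks of thousands of stations and find that much of their gain comes from a separate shift and scale at each one. Their loss is the CRPS averaged over stations, which cannot see dependence.

Joint scores such as the energy score do see dependence (Gneiting & Raftery, 2007), and they are mixable on bounded domains (Korotin et al., 2019). However, they do not split over stations. The usual argument treats all $dD$ parameters as one expert index and gives regret of order $dD\ln T$. With three thousand stations and a few years of daily forecasts, this exceeds the trivial bound of order $T$. We ask whether a joint forecast can be learned at the price of a marginal one.

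The answer depends on the score. For a large class of kernel scores, we show that each parameter is charged according to the *fraction of the network that it influences*. In particular, the bound $\frac{N-1}{2}\ln T+C$ holds for a strictly proper joint score, with separate weights at every station, an arbitrary copula, and $C$ independent of $D$. We then prove that the geometric condition behind this result is necessary. Euclidean scores violate it. For them the factor $D$ is unavoidable, even when the only correction is one spread factor per station.

Section 2 contains the model, the algorithm and Theorems 1–3. Section 3 applies them to standard scores and corrections, and Section 4 concludes.

## 2 Problem Formulation & Theoretical Results

**Forecasts and observations.** Each of $D$ stations reports a value in a compact metric space $\mathcal Y$, typically $[0,1]$. In round $t\in[T]$ the environment reveals a family $(F_{t,\theta})_{\theta\in\Theta}$ of laws on $\mathcal Y^D$. The learner issues a law $\hat F_t$ on $\mathcal Y^D$ and then sees $y_t\in\mathcal Y^D$. Both the families and the observations may be adversarial.

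**Loss.** A kernel is of *negative type* if it equals $\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Hilbert space. Fix a continuous kernel $\gamma$ of negative type on $\mathcal Y$ with $\max\gamma=1$. Fix also a nonzero *Bernstein function*

$$\psi(u)=bu+\int_{(0,\infty)}(1-e^{-\lambda u})\,\nu(d\lambda),\qquad b\ge0,\quad \int\min(1,\lambda)\,\nu(d\lambda)<\infty. \tag{1}$$

It is increasing and concave, and it is nonlinear exactly when $\nu\ne0$. With $X,X'$ independent of law $F$, put

$$\rho(x,y)=\psi\Big(\frac1D\sum_{g=1}^D\gamma(x_g,y_g)\Big),\qquad S(F,y)=\mathbb E\rho(X,y)-\tfrac12\mathbb E\rho(X,X'). \tag{2}$$

Duplicating every station leaves $\rho$ unchanged, so the scale of the score does not depend on $D$. The choice $\gamma=|x-y|$, $\psi(u)=u$ gives the averaged CRPS. The choice $\gamma=|x-y|^2$, $\psi(u)=\sqrt u$ gives the energy score.

The kernel $\rho$ is of negative type (Schoenberg, 1938). If $\Phi$ is its embedding and $\Phi_F=\int\Phi\,dF$, then

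$$S(F,y)=\|\Phi_F-\Phi(y)\|^2. \tag{3}$$

Hence $S$ is proper. If $\psi$ is nonlinear and $\gamma$ separates points, it is strictly proper for joint laws (Christmann & Steinwart, 2010).

Our results depend on $\gamma$ through

$$\Lambda=\sup\Big\{\sum_{i,j}c_ic_j\gamma(x_i,x_j):\ x_i\in\mathcal Y,\ c_i\in\mathbb R,\ \sum_ic_i=1\Big\}\in[\tfrac12,\infty], \tag{4}$$

where the sums are finite. This is twice the squared radius of the smallest sphere on whose surface $\phi(\mathcal Y)$ lies (see Alexander & Stolarsky, 1974), although we use only the formula (4). We call $\gamma$ *spherical* if $\Lambda<\infty$. On $[0,1]$, the kernel $|x-y|$ has $\Lambda=\frac12$. The kernel $|x-y|^2$ embeds the interval as a straight segment and has $\Lambda=\infty$.

**Local corrections.** Let $\Theta=\Theta_1\times\dots\times\Theta_J$. Parameter $j$ has a known *footprint* $A_j\subseteq[D]$, of relative size $a_j=|A_j|/D$. A family is *local* if its marginal on any set of stations depends only on the parameters whose footprints meet that set. Footprints may overlap, so station, regional and global parameters can be combined. The regret is

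$$\mathrm{Reg}_T=\sum_{t\le T}S(\hat F_t,y_t)-\inf_{\theta\in\Theta}\sum_{t\le T}S(F_{t,\theta},y_t).$$

The main case is a *station-wise* family. Here $F_{t,\theta}$ is the law of $(X_{t,g}(\theta_g,\xi_t))_{g\le D}$, where $\theta_g\in[0,1]^d$ and $\xi_t$ is shared randomness, such as the index of an ensemble member. We require

$$\mathbb E\,\gamma\big(X_{t,g}(\theta_g,\xi_t),X_{t,g}(\theta_g',\xi_t)\big)\le\|\theta_g-\theta'_g\|_\infty. \tag{5}$$

Let $V_T(D,d)$ be the minimax regret when the environment may reveal any station-wise families.

**Algorithm.** Suppose that $\Lambda<\infty$. For each word $\mathbf g=(g_1,\dots,g_k)\in[D]^k$ with $k\ge1$, define

$$\rho_{\mathbf g}(x,y)=1-\prod_{i=1}^k\Big(1-\frac{\gamma(x_{g_i},y_{g_i})}{\Lambda}\Big),\qquad w_{\mathbf g}=\frac1{D^k}\Big(b\Lambda\mathbf 1_{\{k=1\}}+\int e^{-\lambda\Lambda}\frac{(\lambda\Lambda)^k}{k!}\,\nu(d\lambda)\Big).$$

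Let $S_{\mathbf g}$ be the score (2) with $\rho_{\mathbf g}$ in place of $\rho$. The algorithm keeps a separate posterior for each word. These posteriors generally disagree, and step 4 turns them into one valid joint law.

> **Algorithm 1** Local aggregation
>
> **Require:** a finite set $\Theta$. For $t=1,2,\dots$:
>
> 1. Receive $(F_{t,\theta})_{\theta\in\Theta}$.
> 2. For each word, set $\pi_{t,\mathbf g}(\theta)\propto\exp\big(-\sum_{r<t}S_{\mathbf g}(F_{r,\theta},y_r)\big)$.
> 3. Set $H_t(y)=-\sum_{\mathbf g}w_{\mathbf g}\ln\sum_\theta\pi_{t,\mathbf g}(\theta)\,e^{-S_{\mathbf g}(F_{t,\theta},y)}$.
> 4. **Output** a law $\hat F_t$ that maximizes $\frac12\iint\rho\,dP\,dP-\int H_t\,dP$ over laws $P$ on $\mathcal Y^D$.
> 5. Receive $y_t$.

**Theorem 1 (Regret bound).** *Let $\gamma$ be spherical and $|\Theta_j|=K_j<\infty$. For every $T$, all local families and all observations, Algorithm 1 satisfies*

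$$\mathrm{Reg}_T\le\sum_{j=1}^J\psi(\Lambda a_j)\ln K_j. \tag{6}$$

*Conversely, every learner can be forced, at some horizon, to have regret at least $(\frac12-o(1))\sum_j\psi(a_j)\ln K_j$, where $o(1)\to0$ as $\min_jK_j\to\infty$.*

For $\gamma=|x-y|$ the two bounds agree within a factor $2+o(1)$, for every $\psi$ and all footprints. With $K$ choices per station and $\psi'(0)<\infty$, the bound (6) is at most $\frac12\psi'(0)\ln K$. This constant is optimal as $D,K\to\infty$.

From now on, $c$ and $C$ denote positive constants that depend only on $\psi$, unless stated otherwise.

**Theorem 2 (Characterization).** *Let $\psi$ be nonlinear with $\psi'(0)<\infty$. For every $\gamma$ and every $d\ge1$,*

$$\sup_DV_T(D,d)\le C\,\Lambda d\ln T\quad(T\ge2),\qquad \sup_D\ \liminf_{T\to\infty}\frac{V_T(D,d)}{\ln T}\ge c\,\Lambda d .$$

*The second bound includes the case $\Lambda=\infty$. Thus regret $O(\ln T)$ uniformly in $D$ is possible if and only if $\gamma$ is spherical.*

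For power discrepancies we obtain the rate at every network size.

**Theorem 3 (Sharp rates).** *Let $\mathcal Y=[0,1]$ and $\gamma=|x-y|^p$ with $1\le p\le2$. Put $m=\min\{D,1/(2-p)\}$, so that $m=D$ when $p=2$.*

*(i) Suppose that $\psi$ is nonlinear with $\psi'(0)<\infty$, or that $\psi(u)=u^\alpha$ with $0<\alpha<1$. For all $D,d\ge1$ and $T\ge(2dD)^4$,*

$$c\,dD\,\psi(m/D)\ln T\ \le\ V_T(D,d)\ \le\ C\,dD\,\psi(m/D)\ln T .$$

*(ii) Let $p=2$, let $\psi$ be any nonlinear Bernstein function, and let $D\ge C$. Suppose that there is one expert, whose predictive law is arbitrary. Suppose that the comparator only rescales the expert's spread about the median, by a fixed factor in $[\frac12,2]$ at each station. Every learner can still be forced to have regret at least*

$$c\,q\ln(1+T/q^2),\qquad q=\min\{D,\sqrt T\}.$$

*In particular, the regret is at least $c\sqrt T$ whenever $T\le D^2$.*

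The proofs are in Appendix A.

## 3 Results for Standard Scores and Corrections

**Scores.** Table 1 collects consequences of the theorems. The first and last rows use (8) and Lemma 8 from the appendix.

Table 1: **Order of $V_T(D,d)$** on $[0,1]^D$ for $T\ge(2dD)^4$.

| Score | $\gamma(x,y)$ | $\psi(u)$ | Strictly proper for joint laws | Regret |
|---|---|---|---|---|
| Averaged CRPS | $\lvert x-y\rvert$ | $u$ | no | $d\ln T$ |
| Laplace kernel | $\lvert x-y\rvert$ | $1-e^{-u}$ | yes | $d\ln T$ |
| Root-$\ell_1$ | $\lvert x-y\rvert$ | $\sqrt u$ | yes | $d\sqrt D\ln T$ |
| Energy | $(x-y)^2$ | $\sqrt u$ | yes | $dD\ln T$ |
| Gaussian kernel | $(x-y)^2$ | $1-e^{-u}$ | yes | $dD\ln T$ |
| Chordal Gaussian | $\sin^2\frac{\pi(x-y)}2$ | $1-e^{-u}$ | yes | $d\ln T$ |

The last two kernels $\rho$ are within a factor $\pi^2/4$ of each other everywhere, yet their regrets differ by a factor of order $D$.

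By Schoenberg (1938), a continuous function of Euclidean distance is of negative type in every dimension only if it has the form $\psi(\|x-y\|^2)$. Theorem 3(ii) therefore covers all such scores except multiples of the squared error of the forecast mean.

**Corrections.** We return to the two classes used by Anonymous (2026). Each round supplies $N$ expert CDFs per station, and a copula, meaning the law of a vector $\xi_t$ with uniform marginals. The comparator evaluates its corrected quantile function for station $g$ at $\xi_{t,g}$.

**Corollary 4.** *Take the Laplace kernel score on $[0,1]^D$ and a known horizon $T$. Against separate mixture weights at every station, one can guarantee*

$$\mathrm{Reg}_T\le\tfrac{N-1}{2}\ln(T+1)+2N.$$

*Against separate quantile-pooling weights, shifts and log-scales at every station, one can guarantee $\frac{N+1}2\ln T+C'$. Here shifts and log-scales lie in fixed bounded intervals, and corrected values are clipped to $[0,1]$. The constant $C'$ depends only on $N$ and those intervals.*

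*Proof.* Here $\rho$ is a metric and $\psi(u)\le u$. For any coupling $(X,\tilde X)$ of $F$ and $\tilde F$, it follows that

$$|S(F,y)-S(\tilde F,y)|\le\frac2D\sum_g\mathbb E|X_g-\tilde X_g|.$$

Round the mixture weights to multiples of $1/T$. This leaves $K\le(T+1)^{N-1}$ choices per station. The quantity $\mathbb E|X_g-\tilde X_g|$ is the $L^1$ distance between the two CDFs, so it is at most $N/T$. Apply (6), using $D\psi(1/(2D))\le\frac12$.

The second class is Lipschitz in its $N+1$ free parameters per station, and a grid of mesh $1/T$ works in the same way. ∎

**Why marginal learning is not enough.** Give each station two options: copy a shared fair coin, or toss a private one. The options have the same CRPS in every round. A rule driven by station-wise CRPS therefore behaves identically whether the truth is fully shared or fully independent. As $D\to\infty$, the squared distance between the embeddings of these two laws tends to $\frac12\psi(\frac12)-\frac14\psi(1)$, which is positive for nonlinear $\psi$. Such a rule has linear regret in one of the two cases. For the Laplace score, Algorithm 1 has regret at most $\frac12\ln2$.

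## 4 Conclusion

For scores of the form (2) with nonlinear $\psi$ of finite slope, station-wise corrections can be learned jointly at the marginal rate exactly when the station discrepancy is spherical. The Laplace kernel score has this property. The Gaussian kernel score and the energy score charge for every parameter in the network.

Our results assume immediate feedback, and our lower bounds do not restrict the ensemble size. Step 4 of Algorithm 1 is a concave maximization over laws on $\mathcal Y^D$. Whether the station-wise bounds can be attained in time polynomial in $D$ remains open.

## AI use statement

This article and its proofs were produced by an AI system. The proofs have not been machine-checked.

# Appendix

## A Proof of Theorems 1–3

We first describe the earlier work that the argument draws on. We then derive the theorems from five auxiliary results, whose proofs come last.

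### A.1 Literature Review and Motivation

The closest earlier guarantee combines the aggregating algorithm of Vovk (1990) with the mixability of kernel scores (Korotin et al., 2019). It keeps one posterior and charges every parameter as though its footprint were the whole network. Berrisch & Ziel (2021) run separate learners on the pieces of a univariate score. Our pieces come from the power series of Schoenberg (1942) for kernels on spheres. We recombine them using the maximum entropy principle of Grünwald & Dawid (2004), together with the exponential moment form of mixability studied by van Erven et al. (2015).

The weak discrimination of the energy score is well documented (Pinson & Tastu, 2013). In high-dimensional testing, Euclidean energy distances mainly detect means and total variances, and distances of the form (2) have been proposed as a remedy (Sarkar & Ghosh, 2018; Chakraborty & Zhang, 2021). Kunkel et al. (2026) give statistical minimax rates for multivariate scores. These works do not treat adversarial regret.

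Our lower bound turns this weak discrimination into regret. A score that sees $D$ variances almost only through their sum poses a noisy linear regression in $D$ unknowns. We show that $\Lambda$ controls how many unknowns can be hidden in this way. The adversary follows a martingale with steps of order $1/t$, in the manner of Takimoto & Warmuth (2000) and Abernethy et al. (2009).

We use one published lower bound. For the loss $(q-y)^2$ with $y\in\{0,1\}$ and $K$ experts, every learner can be forced, at some horizon, to have regret at least $(\frac12-o(1))\ln K$ as $K\to\infty$ (Haussler et al., 1998).

### A.2 Auxiliary results, and proofs of the theorems

For a finitely supported signed measure $\chi$ on $\mathcal Y$ of total mass zero, write

$$\|\chi\|^2=\Big\|\int\phi\,d\chi\Big\|^2=-\tfrac12\iint\gamma\,d\chi\,d\chi,\qquad U_\chi(y)=\int\gamma(x,y)\,\chi(dx).$$

**Lemma 5 (The constant $\Lambda$).**

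*(i) If $\Lambda<\infty$, the kernel $\Lambda-\gamma$ is positive semidefinite.*

*(ii) For every $o\in\mathcal Y$, we have $2\Lambda=\sup\{1/\|\chi\|^2:U_\chi(o)=1\}$, with the convention $1/0=\infty$.*

*(iii) On $[0,1]$, the kernels $|x-y|$ and $\sin^2(\pi(x-y)/2)$ have $\Lambda=\frac12$. For $1<p<2$, the kernel $|x-y|^p$ has $\Lambda\le C/(2-p)$ with $C$ absolute.*

**Lemma 6 (Decomposition).** *Let $\Lambda<\infty$. Each $\rho_{\mathbf g}$ is of negative type and takes values in $[0,2]$. Moreover $\rho=\sum_{\mathbf g}w_{\mathbf g}\rho_{\mathbf g}$. For every $A\subseteq[D]$, the words with a letter in $A$ have total weight $\psi(\Lambda|A|/D)$.*

**Lemma 7 (Simultaneous mixability).** *Let $\rho=\sum_iw_i\rho_i$, where the weights $w_i\ge0$ are summable and each $\rho_i$ is continuous, of negative type and at most $2$. Let $S_i$ be the score of $\rho_i$. Let $(F_\theta)$ be finitely many laws, and let each $\pi_i$ be an arbitrary distribution over $\theta$. Put*

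$$H(y)=-\sum_iw_i\ln\sum_\theta\pi_i(\theta)e^{-S_i(F_\theta,y)},\qquad \mathcal J(P)=\tfrac12\iint\rho\,dP\,dP-\int H\,dP.$$

*Then $\mathcal J$ has a maximizer, and every maximizer $P$ satisfies $S(P,y)\le H(y)$ for all $y$.*

**Lemma 8 (One coin).** *For all $\gamma,\psi,D$ and $T$, we have $V_T(D,1)\ge\frac{\psi(1)}6\ln(1+T/2)$.*

The main lower bound needs a perturbation that increases the mean discrepancy to every point by nearly the same amount. We write $\|\cdot\|_{TV}$ for the total mass of the absolute value of a signed measure.

**Definition.** Put $c_0=1/64$. A *hidden direction* with constants $\epsilon\ge0$, $L\ge1$ and $v_0\in(0,1]$ consists of a point $o\in\mathcal Y$ and laws $(Q_v)_{|v|\le v_0}$ on $\mathcal Y$. The map $v\mapsto Q_v$ must be twice continuously differentiable in total variation. With $G_v(y)=\int\gamma(x,y)\,Q_v(dx)$, we require for all $v$:

- **(H1)** $\|Q_v'\|_{TV}\le L$ and $\|Q_v''\|_{TV}\le L^2$.
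- **(H2)** $G_v=G_0+vU$, where $|U-1|\le\epsilon$ everywhere and $|\int U\,dQ'_v|\le\epsilon^2$.
- **(H3)** $G_v\ge c_0$ everywhere, and $|G_v(o)-\int G_v\,dQ_v|\ge c_0$.

Write $\mathbf o=(o,\dots,o)$. In the associated game, station $g$ has a parameter $v_g\in[-v_0,v_0]$. Each round the environment declares some stations *active* and reveals the family

$$\tfrac12\delta_{\mathbf o}+\tfrac12\Big(\bigotimes_{g\text{ active}}Q_{v_g}\otimes\bigotimes_{g\text{ inactive}}\delta_o\Big). \tag{7}$$

**Proposition 9 (Hidden regression).** *Let $\psi$ be nonlinear. There is a constant $C_0\ge4$, depending only on $\psi$, with the following property. Let $n\ge1$ be an integer with $C_0n\epsilon^2\le1$ and $C_0nL^2\le D$. In the game (7), every learner can be forced to have regret at least $c\,n\ln(1+Tv_0^2/n^2)$.*

We will often play several games in consecutive *phases* that use disjoint parameters. The regrets of the phases then add. In unused rounds, all comparators predict the outcome exactly, which cannot lower the regret.

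**Proof of Theorem 1.** Put $L_{\mathbf g}(\theta)=\sum_{t\le T}S_{\mathbf g}(F_{t,\theta},y_t)$. Lemmas 6 and 7 give $S(\hat F_t,y_t)\le H_t(y_t)$. For each word the logarithms telescope over $t$, so

$$\sum_{t\le T}S(\hat F_t,y_t)\le-\sum_{\mathbf g}w_{\mathbf g}\ln\Big(\frac1{|\Theta|}\sum_\theta e^{-L_{\mathbf g}(\theta)}\Big).$$

Fix $\theta^*$, and let $J(\mathbf g)$ be the set of parameters whose footprints contain a letter of $\mathbf g$. By locality, $L_{\mathbf g}(\theta)=L_{\mathbf g}(\theta^*)$ whenever $\theta$ agrees with $\theta^*$ on $J(\mathbf g)$. Such $\theta$ make up a fraction $\prod_{j\in J(\mathbf g)}K_j^{-1}$ of $\Theta$. The right side is therefore at most

$$\sum_{\mathbf g}w_{\mathbf g}\Big(L_{\mathbf g}(\theta^*)+\sum_{j\in J(\mathbf g)}\ln K_j\Big)=\sum_{t\le T}S(F_{t,\theta^*},y_t)+\sum_j\psi(\Lambda a_j)\ln K_j,$$

where the equality is Lemma 6. This proves (6).

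For the converse, choose $o,o'$ with $\gamma(o,o')=1$. Let $\mathbf o^j$ equal $o'$ on $A_j$ and $o$ elsewhere. In phase $j$ the outcome is $\mathbf o$ or $\mathbf o^j$, and the comparator is $(1-q)\delta_{\mathbf o}+q\delta_{\mathbf o^j}$ with $q=q_t(\theta_j)$. This family is local. By (3), its score is $\psi(a_j)$ times the binary square loss.

Projecting $\Phi_{\hat F_t}$ onto the segment from $\Phi(\mathbf o)$ to $\Phi(\mathbf o^j)$ cannot increase the learner's loss at either outcome. The bound of Haussler et al. thus applies in each phase. ∎

**Proof of the upper bounds in Theorems 2 and 3.** The preceding proof also works with a single piece $\rho_1=2\rho/\psi(1)$ of weight $\psi(1)/2$. This gives regret at most $\frac{\psi(1)}2\ln|\Theta|$ for every $\gamma$.

In the cases considered, $\psi(u)\le Cu^\alpha$ for some $\alpha\in(0,1]$. Use a grid with $\lceil T^{2/\alpha}\rceil$ points per coordinate, and let $\theta'$ be the grid point nearest to $\theta$. By (5) and Jensen's inequality,

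$$\|\Phi_{F_{t,\theta}}-\Phi_{F_{t,\theta'}}\|^2\le\psi(T^{-2/\alpha})\le C/T^2.$$

By (3), rounding changes the total loss by at most $C$. Take the better of the two algorithms. Since $D\psi(\min\{\Lambda/D,1\})\ge\psi(\frac12)$, the rounding cost is absorbed, and for $T\ge2$,

$$V_T(D,d)\le C\,dD\,\psi\big(\min\{\Lambda/D,1\}\big)\ln T. \tag{8}$$

For Theorem 2, use $\psi(u)\le\psi'(0)u$. For Theorem 3(i), use Lemma 5(iii) and $\psi(Cu)\le C\psi(u)$ for $C\ge1$. ∎

**Proof of the lower bound in Theorem 2.** Fix $o,o'$ with $\gamma(o,o')=1$. Given $\chi$ with $U_\chi(o)=1$, put

$$L=\|\chi\|_{TV},\quad v_0=\frac1{8L},\quad \epsilon=2\|\chi\|,\quad Q_v=\tfrac34\delta_{o'}+\tfrac18\delta_o+\frac{|\chi|}{8L}+v\chi. \tag{9}$$

We check that this is a hidden direction. Each $Q_v$ is a law, $L\ge1$, and (H1) is clear.

For (H2), we have $U=U_\chi$ and $|\int U\,d\chi|=2\|\chi\|^2$. Also

$$|U(y)-U(o)|=2\Big|\Big\langle\int\phi\,d\chi,\ \phi(y)-\phi(o)\Big\rangle\Big|\le2\|\chi\|.$$

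For (H3), the triangle inequality for $\sqrt\gamma$ gives $\gamma(o,y)+\gamma(o',y)\ge\frac12$, so $G_v\ge\frac1{16}$. Moreover $G_v(o)\ge\frac34$, while $\int G_v\,dQ_v\le1-(\frac34)^2=\frac7{16}$.

The resulting family (7) is station-wise. Set $\theta_g=(v_g+v_0)/(2v_0)$, and let a shared fair coin select the component. In the second component, an active station uses a sample from $Q_{v_0}$ if its own uniform variable is below $\theta_g$, and a sample from $Q_{-v_0}$ otherwise. This coupling satisfies (5).

Let $\Lambda'=\Lambda/2$ if $\Lambda$ is finite, and let $\Lambda'$ be arbitrarily large otherwise. If $\Lambda'<2C_0$, Lemma 8 gives the claim for $d=1$. Otherwise Lemma 5(ii) supplies $\chi$ with $\epsilon^2\le2/\Lambda'$. Take $n=\lfloor\Lambda'/(2C_0)\rfloor$ and any $D\ge C_0nL^2$. Proposition 9 gives

$$\liminf_{T\to\infty}V_T(D,1)/\ln T\ge c\Lambda'.$$

For general $d$, use $d$ phases of length $\lfloor T/d\rfloor$, one for each coordinate of the station parameters. ∎

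**Proof of the lower bounds in Theorem 3.** (i) We first show that for every nonlinear $\psi$,

$$V_T(D,1)\ge c\,m\ln(1+T/m^2). \tag{10}$$

If $m<200C_0$, this follows from Lemma 8. Otherwise $p\ge\frac32$. Take $o=0$, $o'=1$ and

$$\chi=\frac{\delta_0-2\delta_{1/2}+\delta_1}{1-2^{1-p}}.$$

Then $U_\chi(0)=1$, $\|\chi\|_{TV}\le14$, and

$$\|\chi\|^2=\frac{2^{2-p}-1}{(1-2^{1-p})^2}\le12(2-p)\le\frac{12}m.$$

So (9) has $\epsilon^2\le48/m$, $L\le14$ and $v_0\ge1/112$. Proposition 9 with $n=\lfloor m/(200C_0)\rfloor$ gives (10).

Now use phases of length $T'=\lfloor T/(dD)\rfloor$. The assumption $T\ge(2dD)^4$ implies $T'/m^2\ge T^{1/4}$.

If $\psi'(0)<\infty$, then $d$ phases give regret at least $c\,dm\ln T$. This suffices because $D\psi(m/D)\le\psi'(0)m$.

If $\psi(u)=u^\alpha$, put $m'=\lfloor m\rfloor$ and form $\lfloor D/m'\rfloor$ disjoint blocks of $m'$ stations. Play one phase for each block and each parameter coordinate, holding all other stations at $0$. Resetting those stations to $0$ in the learner's forecast need not be optimal. However, by (3), projecting $\Phi_{\hat F_t}$ onto the compact convex set of embeddings of laws supported on the possible outcomes cannot increase its loss. Each phase is therefore an $m'$-station game multiplied by $(m'/D)^\alpha$. By (10), the total regret is at least

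$$c\,d\lfloor D/m'\rfloor(m'/D)^\alpha\,m'\ln T\ \ge\ c\,dD(m/D)^\alpha\ln T.$$

(ii) Fix a variable $\zeta$ of variance $1$ with a smooth symmetric density supported in $[-2,2]$. Let $o=\frac12$ and $v_0=\frac1{64}$, and let $Q_v$ be the law of $\frac12+(\frac1{32}+v)^{1/2}\zeta$. These laws are supported in $[0,1]$, and (H1) holds with an absolute constant $L$. We have

$$G_v(y)=\tfrac1{32}+v+(y-\tfrac12)^2,\qquad \int G_v\,dQ_v=2G_v(o).$$

Hence (H2) holds with $\epsilon=0$, and (H3) holds too.

Let the expert be the law (7) with all $v_g=0$. Its median is $\frac12$ at every station. The family (7) is exactly this expert with its spread at station $g$ multiplied by $(1+32v_g)^{1/2}\in[\frac12,2]$. For $D\ge C_0L^2$, apply Proposition 9 with $n=\max\{1,\lfloor q/(C_0L^2)\rfloor\}$. ∎

### A.3 Proofs of auxiliary results

**Proof of Lemma 5.** (i) We must show that $\sum c_ic_j\gamma(x_i,x_j)\le\Lambda(\sum c_i)^2$. If $\sum c_i\neq0$, this is (4) after scaling. If $\sum c_i=0$, it follows from negative type.

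(ii) Every finitely supported signed measure of mass one has the form $\mu=\delta_o+s\chi$, and

$$\iint\gamma\,d\mu\,d\mu=2sU_\chi(o)-2s^2\|\chi\|^2.$$

If $U_\chi(o)=0$, this is nonpositive. If $U_\chi(o)=1$, its supremum over $s$ is $1/(2\|\chi\|^2)$.

(iii) Two points with $\gamma=1$ show that $\Lambda\ge\frac12$. The kernel $\frac12-\sin^2(\pi(x-y)/2)=\frac12\cos\pi(x-y)$ is positive semidefinite, which settles that case. For $|x-y|$, take $\phi(x)=\mathbf 1_{[0,x]}\in L^2[0,1]$. Then $U_\chi(0)=\langle1,\int\phi\,d\chi\rangle\le\|\chi\|$, and (ii) applies.

Now let $1<p<2$. We have

$$\int_{\mathbb R}\frac{1-\cos\omega u}{|\omega|^{1+p}}\,d\omega=I_p|u|^p,\qquad I_p\le\frac1{2-p}+\frac4p\le\frac5{2-p}.$$

Consequently $\int|\hat\chi|^2|\omega|^{-1-p}d\omega=2I_p\|\chi\|^2$.

Let $f$ be $|x|^p$ times a fixed smooth compactly supported function that equals $1$ on $[-1,1]$. We claim that $\int|\hat f|^2|\omega|^{1+p}d\omega\le C$ uniformly in $p$.

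- For $p\le\frac74$, the $L^1$ norms of $f$ and $f''$ are uniformly bounded, so $|\hat f(\omega)|\le C\min(1,\omega^{-2})$.
- For $p\ge\frac74$, their $L^2$ norms are uniformly bounded, and $|\omega|^{1+p}\le1+\omega^4$.

Fourier inversion and the Cauchy–Schwarz inequality now give

$$U_\chi(0)^2=\Big(\int f\,d\chi\Big)^2\le\frac{C\|\chi\|^2}{2-p}.$$

Conclude by (ii). ∎

**Proof of Lemma 6.** The kernel $\kappa=1-\gamma/\Lambda$ is positive semidefinite and equals $1$ on the diagonal. By the Schur product theorem, the same is true of $1-\rho_{\mathbf g}$. Thus $\rho_{\mathbf g}$ is half the squared distance between unit vectors, which proves the first claim.

Let $W_k$ be the total weight of the words of length $k$. For $z\in[-1,1]$, Tonelli's theorem and the exponential series give

$$\sum_{k\ge1}W_k(1-z^k)=b\Lambda(1-z)+\int\big(1-e^{-\lambda\Lambda(1-z)}\big)\,\nu(d\lambda)=\psi(\Lambda(1-z)).$$

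First take $z=\frac1D\sum_g\kappa(x_g,y_g)$. Then $1-z^k$ is the average of $\rho_{\mathbf g}(x,y)$ over words of length $k$, so $\rho=\sum w_{\mathbf g}\rho_{\mathbf g}$.

Next take $z=1-|A|/D$. Then $1-z^k$ is the fraction of words of length $k$ that have a letter in $A$. This gives the last claim. ∎

**Proof of Lemma 7.** Each $S_i(F_\theta,\cdot)$ is continuous with values in $[0,2]$, so $H$ is continuous. Hence $\mathcal J$ is continuous on the weakly compact set of laws, and it has a maximizer.

We first show that $\mathcal J(P)\le0$ for every $P$. Let $\Phi^i$ embed $\rho_i$, let $Y\sim P$, and put $h=\Phi^i_{F_\theta}-\Phi^i_P$. By (3),

$$S_i(P,Y)-S_i(F_\theta,Y)=2\langle h,\Phi^i(Y)-\Phi^i_P\rangle-\|h\|^2.$$

The first term on the right has mean zero and lies in an interval of length $2\sqrt2\|h\|$. Hoeffding's lemma gives $\mathbb E\,e^{S_i(P,Y)-S_i(F_\theta,Y)}\le1$. Since $\mathbb E S(P,Y)=\frac12\iint\rho\,dP\,dP$, Jensen's inequality yields

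$$\mathcal J(P)=\sum_iw_i\,\mathbb E\ln\sum_\theta\pi_i(\theta)\,e^{S_i(P,Y)-S_i(F_\theta,Y)}\le0.$$

Now let $P$ be a maximizer. The derivative of $s\mapsto\mathcal J((1-s)P+s\delta_y)$ at $s=0$ equals $S(P,y)-H(y)-\mathcal J(P)$, and it is nonpositive. Therefore $S(P,y)-H(y)\le\mathcal J(P)\le0$. ∎

**Proof of Lemma 8.** Choose $o,o'$ with $\gamma(o,o')=1$. With one shared uniform variable $\xi$, let $X_g=o'$ if $\xi\le\theta_g$, and $X_g=o$ otherwise. This satisfies (5).

Draw $q$ uniformly from $[0,1]$. Given $q$, draw the outcomes independently from the comparator with all $\theta_g=q$. By the projection argument in the proof of Theorem 1, this is a binary square loss game multiplied by $\psi(1)$. The expected excess square loss in round $t$ is at least the expected posterior variance of $q$, which equals $1/(6(t+1))$. Sum over $t$. ∎

**Proof of Proposition 9.** All implied constants depend only on $\psi$.

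*Step 1: the design.* Put $B=\lfloor D/(2n)\rfloor$ and form $2n$ disjoint groups $(j,\pm)$ of $B$ stations each. For $\theta\in[-v_0,v_0]^n$, give the stations of group $(j,\pm)$ the parameter $\pm\theta_j$. Each round draw a uniform $\sigma\in\{\pm1\}^n$ and activate the groups $(j,\sigma_j)$. The assumptions imply

$$D/4\le nB\le D,\qquad L^2\le B,\qquad n\epsilon^2\le1. \tag{11}$$

Let $P_\theta$ be the product law in (7). Our outcomes will equal $o$ at inactive stations. Put

$$A(\theta,y)=\int\rho(x,y)\,P_\theta(dx),\qquad E(\theta)=\iint\rho\,dP_\theta\,dP_\theta.$$

The comparator's score is

$$\ell(\theta,y)=\tfrac12\rho(\mathbf o,y)+\tfrac12A(\theta,y)-\tfrac14A(\theta,\mathbf o)-\tfrac18E(\theta). \tag{12}$$

*Step 2: one-station estimates.* For $\tau=\lambda/D$, define

$$h(v,y)=\int e^{-\tau\gamma(x,y)}Q_v(dx),\qquad k(v)=\int h(v,y)\,Q_v(dy).$$

By (1), with sums and products taken over the active stations,

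$$A=\frac bD\sum_gG_{v_g}(y_g)+\int\Big(1-\prod_gh(v_g,y_g)\Big)d\nu,$$

$$E=\frac bD\sum_g\int G_{v_g}\,dQ_{v_g}+\int\Big(1-\prod_gk(v_g)\Big)d\nu.$$

Write $\Pi_\lambda=\prod_gf_g(v_g)$ for either product. Convexity gives $e^{-\tau\gamma}\le1-(1-e^{-\tau})\gamma$. Hence (H3) implies

$$0\le f_g\le e^{-c_0\min(\tau,1)/2}.$$

Suppose first that $\lambda\le D$. Then $\Pi_\lambda\le e^{-c_0\lambda/8}$ and $e^{-\tau}\le f_g\le1$. Expand $e^{-\tau\gamma}=1-\tau\gamma+O(\tau^2)$. Both $Q'_v$ and $Q''_v$ have mass zero. By (H2), their integrals against $\gamma(\cdot,y)$ are $U(y)$ and $0$. Therefore

$$h'=-\tau U+O(\tau^2L),\qquad h''=O(\tau^2L^2),\qquad k'=2\int h'\,dQ_v,$$

$$k''=2\int h''\,dQ_v+2\iint e^{-\tau\gamma}\,dQ'_v\,dQ'_v=O(\tau\epsilon^2+\tau^2L^2).$$

With $\iota=1$ for $h$ and $\iota=2$ for $k$, it follows that

$$(\ln f_g)'=-\iota\tau+O(\tau\epsilon+\tau^2L),\qquad(\ln f_g)''=O(\tau\epsilon^2+\tau^2L^2). \tag{13}$$

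Suppose next that $\lambda>D$. Then $|f_g'|\le2L$ and $|f_g''|\le4L^2$. Every first or second partial derivative of $\Pi_\lambda$ in the variables $v_g$ is thus $O(L^2e^{-c_0D/8})$. Also $\nu((D,\infty))\le\nu((1,\infty))<\infty$, and $L^2\le D$. This range of $\lambda$ therefore contributes $O(D^{-4})$ to every such derivative of $A$ or $E$.

These bounds also justify differentiating under the integrals.

*Step 3: curvature.* We claim that for all $\theta$ and $y$, and all $\Delta\in\mathbb R^n$,

$$\big|\Delta^\top\nabla^2\ell(\theta,y)\Delta\big|\le\frac C{n^2}\big((\sigma\cdot\Delta)^2+\|\Delta\|_2^2\big). \tag{14}$$

The direction $\Delta$ moves an active parameter $v_g$ in group $j$ at speed $z_g=\sigma_j\Delta_j$. Thus

$$\sum_gz_g=B\,\sigma\cdot\Delta,\qquad\sum_g|z_g|\le B\sqrt n\,\|\Delta\|_2,\qquad\sum_gz_g^2=B\|\Delta\|_2^2.$$

For $\lambda\le D$, the second derivative of $\Pi_\lambda$ in this direction is

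$$\Pi_\lambda\Big[\Big(\sum_gz_g(\ln f_g)'\Big)^2+\sum_gz_g^2(\ln f_g)''\Big].$$

Using (11), (13) and $\tau\le\lambda/(nB)$, we get

$$\Big|\sum_gz_g(\ln f_g)'\Big|\le\frac{C(\lambda+\lambda^2)}n\big(|\sigma\cdot\Delta|+\|\Delta\|_2\big),$$

$$\Big|\sum_gz_g^2(\ln f_g)''\Big|\le\frac{C(\lambda+\lambda^2)}{n^2}\|\Delta\|_2^2.$$

Since $\int(\lambda+\lambda^4)e^{-c_0\lambda/8}\,d\nu<\infty$, this range satisfies (14). The range $\lambda>D$ contributes $O(D^{-4})(\sum|z_g|)^2=O(\|\Delta\|_2^2/n^2)$.

It remains to treat the terms with coefficient $b$. In $A$ this term is affine. In $E$ its second derivative is $\frac{2b}D\sum_gz_g^2\int U\,dQ'_{v_g}$, whose absolute value is at most $2b\epsilon^2\|\Delta\|_2^2/n$. Together with (11) and (12), this proves (14).

*Step 4: gradient noise.* Draw a fair sign $s$. Let $y=\mathbf o$ if $s=1$, and let $y\sim P_\theta$ otherwise. Then $y$ has the law (7). We claim that there are a fixed sign $e$ and a constant $c_1>0$ such that

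$$-e\,\sigma_j\,\mathbb E\big[s\,\partial_j\ell(\theta,y)\big]\ge c_1/n\qquad\text{for all }\theta,\sigma,j. \tag{15}$$

By (12),

$$\mathbb E[s\,\partial_j\ell]=\tfrac14\Big(\partial_jA(\theta,\mathbf o)-\int\partial_jA(\theta,y)\,P_\theta(dy)\Big).$$

By Step 2,

$$\sigma_j\partial_jA(\theta,y)=\frac BD\Big(b+\int_{\lambda\le D}\lambda\prod_gh(v_g,y_g)\,d\nu+O(\epsilon+L/D)\Big).$$

Averaging over $y\sim P_\theta$ replaces each $h$ by $k$. Put

$$u_0=\frac1D\sum_gG_{v_g}(o),\qquad u_1=\frac1D\sum_g\int G_{v_g}\,dQ_{v_g}.$$

By (H3), both lie in $[c_0/4,1]$. The difference in (H3) is continuous in $v$, so its sign is constant. Hence $u_0-u_1$ has a fixed sign, and $|u_0-u_1|\ge c_0/4$.

For $\lambda\le D$, the logarithms of $\prod_gh(v_g,o)$ and $\prod_gk(v_g)$ equal $-\lambda u_i+O(\lambda^2/D)$, with $i=0$ and $i=1$ respectively. So each product differs from $e^{-\lambda u_i}$ by $O(\lambda^2e^{-c_0\lambda/8}/D)$. Moreover $\psi'(u)=b+\int\lambda e^{-\lambda u}\,d\nu$, and at $u=u_i$ the part of this integral with $\lambda>D$ is $O(1/D)$. We conclude that

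$$\sigma_j\mathbb E[s\,\partial_j\ell]=\frac B{4D}\big(\psi'(u_0)-\psi'(u_1)+O(\epsilon+L/D)\big).$$

Because $\nu\ne0$, the function $\psi''$ is bounded above by a negative constant on $[c_0/4,1]$. Also $\epsilon+L/D\le C_0^{-1/2}+C_0^{-1}$ and $B/D\ge1/(4n)$. Taking $C_0$ large proves (15).

*Step 5: the adversary.* Put $t_0=n^2/v_0^2$ and $\eta_t=\beta n/(t+t_0)$, where $\beta\le\frac14$ is chosen below. Start from $\theta_1=0$. In round $t$, draw $\sigma_t$, and then draw $(s_t,y_t)$ as in Step 4 at the parameter $\theta_t$. Update

$$\theta_{t+1,j}=\theta_{t,j}+e\,\eta_t\,s_t\,\sigma_{t,j}\,\mathbf 1\{|\theta_{t,j}|<v_0/2\}.$$

This is a martingale. It stays in $[-v_0,v_0]^n$ because $\eta_t\le v_0/2$. Since $\sum_t\eta_t^2\le\beta^2v_0^2$, Chebyshev's inequality shows that each indicator equals one with probability at least $\frac34$.

Write $\ell_t(\theta)$ for the score (12) in round $t$. Given the past and $\sigma_t$, the outcome $y_t$ has the law that $\theta_t$ predicts. By propriety, the learner's expected loss is at least $\mathbb E\,\ell_t(\theta_t)$. We compare with the final parameter $\theta_{T+1}$. Put $\Delta_t=\theta_{T+1}-\theta_t$. Taylor's theorem and (14) give

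$$\ell_t(\theta_t)-\ell_t(\theta_{T+1})\ge-\nabla\ell_t(\theta_t)\cdot\Delta_t-\frac C{n^2}\big((\sigma_t\cdot\Delta_t)^2+\|\Delta_t\|_2^2\big).$$

The increments after round $t$ have conditional mean zero. So (15) shows that the first term has expectation at least $\frac34c_1\eta_t$.

For the second term, use the orthogonality of martingale increments and the independence of the coordinates of each later $\sigma_r$. Since $\eta_t\le\beta$ and $\sum_{r>t}\eta_r^2\le\beta n\eta_t$,

$$\mathbb E\big[(\sigma_t\cdot\Delta_t)^2+\|\Delta_t\|_2^2\big]\le2n^2\eta_t^2+2n\sum_{r>t}\eta_r^2\le4\beta n^2\eta_t.$$

Choose $\beta$ so that $4C\beta\le c_1/4$. Then

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c_1}2\sum_{t\le T}\eta_t\ge\frac{c_1\beta n}2\ln\Big(1+\frac T{t_0+1}\Big)\ge\frac{c_1\beta n}4\ln\Big(1+\frac{Tv_0^2}{n^2}\Big).$$

Some sequence of families and observations therefore forces at least this regret. ∎
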